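# Online Tensor Inference for Every Linear Form under an Unknown Design

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wen, Sun and Zhang proved asymptotic normality for an online estimator of a linear form of a low-rank regression tensor. They assume covariates with i.i.d. entries and a form aligned with the singular spaces of the tensor. At constant signal-to-noise ratio, their sample size is quadratic in the number $d$ of free parameters. We give a one-pass procedure that stores $O(d)$ numbers. Its studentized error is asymptotically standard normal uniformly over all nonzero linear forms, including those whose first-order variance vanishes. The design covariance is unknown and may drift, four moments suffice, and the condition number of the tensor is arbitrary. At bounded rank and constant signal-to-noise ratio, $n\gg d\log^2d$ observations are enough after a warm start. For i.i.d. data and aligned forms the estimator attains the oracle variance, which we show is impossible when $n=O(d)$. We also obtain asymptotic confidence sequences over an infinite horizon and the exact leading constant of the estimation error.

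## 1 Introduction

A platform that models sales by product, customer action and time of day must test hypotheses about a coefficient tensor while data are still arriving. Its covariates are correlated, and their distribution changes with the season. Its analysts inspect the results repeatedly. Some hypotheses concern inactive products or periods, where the usual first-order normal approximation degenerates.

Wen, Sun and Zhang (2023), henceforth WSZ, introduced online inference for $h^\star=\langle\mathcal T^\star,\mathcal H\rangle$, where $\mathcal T^\star$ has low Tucker rank. Their main result, Theorem 4.1, is
$$\sqrt n\,(\hat h^{(n)}-h^\star)/(\sigma S_{\mathcal H})\xrightarrow{d}\mathcal N(0,1).\tag{1}$$
Here $\sigma$ is the noise level, and $S_{\mathcal H}$ is the norm of the projection of $\mathcal H$ onto the tangent space at $\mathcal T^\star$. Write $d$ for the model dimension, $r$ for the largest rank and $\lambda$ for the signal strength. WSZ assume $n^\alpha(\lambda/\sigma)^2\gtrsim d^2$ for some $\alpha<1$. They also assume an *alignment condition*, which bounds $S_{\mathcal H}$ from below.

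**Contributions.** We construct a different online estimator, with the following guarantees.

| | WSZ | This paper |
|---|---|---|
| Linear form | aligned | every nonzero form |
| Design | i.i.d. sub-Gaussian entries of variance one | unknown, drifting, well-conditioned covariance; four moments |
| Sample size when $\lambda\asymp\sigma$ | $n^\alpha\gtrsim d^2$ | $n\gg dr\log^2n$ |
| Condition number of $\mathcal T^\star$ | bounded | arbitrary |
| Memory for inference | $p_1p_2p_3$ | $O(d)$ |
| Coverage | at one time | at all times after a burn-in |

The theoretical results are these.

1. **Convergence.** Theorem 3.1 gives squared error $O_P(\sigma^2d/n)$, with the exact constant for i.i.d. data. This is the rate corresponding to $\alpha=1$, which WSZ do not reach.
2. **Inference for every linear form.** Theorems 4.1 and 4.2 give a normal limit and asymptotically exact intervals without alignment. Corollary 4.1 recovers (1) at a nearly linear sample size. Proposition 4.1 shows that a linear sample size is too small for (1).
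3. **Continuous monitoring.** Theorem 4.3 gives intervals that cover at all times simultaneously.

Like WSZ, we take the rank and a warm start as given. The drift may not depend on past observations. We do not know whether the factors $r$ and $\log^2n$ are necessary.

## 2 Related Literature

**Online Inference Based on SGD.** Iterate averaging for stochastic gradient descent (SGD), and the weighted-sum representation used to analyze it, come from Polyak and Juditsky (1992). Bach and Moulines (2013) compute Newton steps by averaged SGD, and Chen et al. (2020) use batch means for inference. Our sequential boundary is that of Robbins and Siegmund (1970), used asymptotically as in Waudby-Smith et al. (2024). Its proof uses an inequality of Delyon (2009).

**Estimation of Low-Rank Models.** Zhang et al. (2020) and Luo and Zhang (2023) estimate tensors offline by regression on tangent-space features. Li et al. (2023) obtain optimal online estimation rates, up to logarithms, by Riemannian SGD.

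**Statistical Inference for Low-Rank Models.** Offline, Xu, Chen and Han (2025) treat linear forms in tensor regression at near-optimal sample sizes. Ma and Xia (2024) treat tensor completion under an alignment condition. Ke et al. (2026) handle correlated designs by covariance-weighted projection, with Kronecker covariance in the Tucker case. These are first-order theories, and the first-order variance vanishes when $S_{\mathcal H}=0$. For streams, Peng et al. (2026) study matrix trace regression in batches, and Guo et al. (2026) prove a fixed-dimensional limit theorem for tensor regression. We know of no earlier result, online or offline, with the uniform normal limit and variance bound proved here.

**Sample Splitting and Degeneracy.** Evaluating the factors of a product on independent subsamples is a known way to remove bias (Newey and Robins, 2018; Koltchinskii and Li, 2023). Block averaging and splitting are known to restore normality for degenerate U-statistics (Zaremba et al., 2013; Kim and Ramdas, 2024). Both devices need nearly unbiased inputs. Our main new step produces such inputs under an unknown design, by combining independent factor updates with a lagged Jacobian.

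## 3 Online Low-Rank Tensor SGD

### 3.1 Low-rank Tensor Models

We observe
$$y_t=\langle\mathcal X_t,\mathcal T^\star\rangle+\xi_t,\qquad t=1,2,\dots,$$
where $\mathcal T^\star\in\mathbb R^{p_1\times\dots\times p_m}$ has Tucker rank $\mathbf r=(r_1,\dots,r_m)$ and $m\ge2$ is fixed. Let $\mathcal M_k$ denote the mode-$k$ matricization, and let $\mathbf U_k^\star$ be an orthonormal basis for the column space of $\mathcal M_k(\mathcal T^\star)$. Put $p=\max_kp_k$, $r=\max_kr_k$ and
$$\lambda=\min_k\sigma_{r_k}(\mathcal M_k(\mathcal T^\star)),\qquad d=\prod_kr_k+\sum_kr_k(p_k-r_k),\qquad n_\star=d\Big(1+\frac{r\sigma^2}{\lambda^2}\Big).$$
The tensors of rank $\mathbf r$ form a manifold of dimension $d\ge p$. Let $P$ be the orthogonal projection onto its tangent space at $\mathcal T^\star$, so that $S_{\mathcal H}=\|P\mathcal H\|_F$.

**Assumption 3.1.** The pairs $(\mathcal X_t,\xi_t)$ are independent. For a fixed $\mu\ge1$, all $t$, and all $\mathcal A$ with $\|\mathcal A\|_F=1$,
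$$\mathbb E\langle\mathcal X_t,\mathcal A\rangle^2\ge\mu^{-1},\qquad\mathbb E\langle\mathcal X_t,\mathcal A\rangle^4\le\mu^2,$$
$$\mathbb E[\xi_t\mid\mathcal X_t]=0,\qquad\mathbb E[\xi_t^2\mid\mathcal X_t]\ge\sigma^2/\mu,\qquad\mathbb E[\xi_t^4\mid\mathcal X_t]\le\mu^2\sigma^4.$$

The operators $\Sigma_t=\mathbb E[\mathcal X_t\otimes\mathcal X_t]$ are unknown and may change at every step. Throughout, $c,C>0$ depend only on $m$ and $\mu$.

**Assumption 3.2.** The initial tensor $\mathcal T^{(0)}$ is nonrandom, has rank $\mathbf r$, and satisfies $\|\mathcal T^{(0)}-\mathcal T^\star\|_F\le c_0\lambda$ for a small constant $c_0=c_0(m,\mu)$.

An initializer independent of the stream is covered by conditioning. WSZ assume an initial error of order $\sigma$ and a large constant lower bound on $\lambda/\sigma$. For a large enough constant, these imply Assumption 3.2.

### 3.2 Online Low-Rank Tensor Estimation

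Write $\mathcal T^{(0)}=\mathcal G\times_{k\in[m]}\mathbf U_k$ with orthonormal $\mathbf U_k$, and let $\Lambda_k=(\mathcal M_k(\mathcal G)\mathcal M_k(\mathcal G)^\top)^{1/2}$. We use coordinates $\theta=(\theta_0,\dots,\theta_m)$ in the $d$-dimensional Euclidean space $\Theta=\Theta_0\oplus\dots\oplus\Theta_m$, where
$$\Theta_0=\mathbb R^{r_1\times\dots\times r_m},\qquad\Theta_k=\{\mathbf W\in\mathbb R^{p_k\times r_k}:\mathbf U_k^\top\mathbf W=0\}.$$
Define
$$\mathcal T(\theta)=(\mathcal G+\theta_0)\times_{k\in[m]}(\mathbf U_k+\theta_k\Lambda_k^{-1}),$$
and let $L(\theta)$ be its Jacobian. This map is affine in each of its $m+1$ blocks.

The stream is divided into *rounds*. Round $j$ consists of $m+1$ consecutive *runs* of $b_j$ observations each. The schedule has two integer parameters, $b_0$ and $J$. The first $2J$ rounds are a burn-in with $b_j=b_0$. Then come stages $\ell=1,2,\dots$, where stage $\ell$ has $J\ell^4$ rounds with $b_j=2^{\ell-1}b_0$.

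**Algorithm 1.** Set $\theta^{-1}=\theta^0=0$. For $j=1,2,\dots$:

1. Put $b=b_j$, $\kappa_j=(d\log b/b)^{1/3}$, $\eta=\kappa_j/d$ and $u=\lceil\kappa_jb\rceil$.
2. For each $q=0,\dots,m$, label the next $b$ observations $1,\dots,b$. Starting from $v_0=0$, compute
$$v_t=v_{t-1}+\eta\big[y_t-\langle\mathcal X_t,\mathcal T(\theta^{j-1})+L(\theta^{j-1})v_{t-1}\rangle\big]L(\theta^{j-2})^\top\mathcal X_t,\tag{2}$$
and output $\vartheta^{j,q}=\theta^{j-1}+(b-u)^{-1}\sum_{t=u+1}^bv_t$.
3. Take each block from a different run: $\theta^j=(\vartheta_0^{j,0},\vartheta_1^{j,1},\dots,\vartheta_m^{j,m})$.

The last Jacobian in (2) is one round older than the other. The state has $O(d)$ entries, and (2) can be evaluated without storing any full tensor besides the current observation.

**Assumption 3.3.** $2^J\ge b_0(1+\|\mathcal T^{(0)}-\mathcal T^\star\|_F/\sigma)$, and $\varepsilon^2:=Jn_\star/b_0\to0$.

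Except in Proposition 4.1, all limits are taken as $\varepsilon\to0$ with $m,\mu$ fixed. Every other quantity may vary.

Reporting starts at time $t_0=3(m+1)Jb_0$, the end of stage 1. For $n\ge t_0$, let $K$ be the number of completed rounds, and let $\sum'$ denote summation over $2J<j\le K$. Put
$$\bar b_j=(m+1)b_j,\qquad N=\sum\nolimits'\bar b_j,\qquad\bar\theta=\frac1N\sum\nolimits'b_j\sum_q\vartheta^{j,q},\qquad\widehat{\mathcal T}^{(n)}=\mathcal T(\bar\theta).$$
Then $N\asymp n$, and $N/n\to1$ if $n/t_0\to\infty$.

**Remark 3.1 (Sample size).** Suppose that the initial error is at most $n\sigma$ and that
$$n/\log^2n\gg n_\star.\tag{3}$$
Then $b_0=\lceil\sqrt{nn_\star}\rceil$ and $J=\lceil3\log_2n\rceil$ satisfy Assumption 3.3 and give $t_0=o(n)$. The algorithm itself needs no horizon.

### 3.3 Convergence Analysis

For identically distributed data, let $\Psi_t=\xi_t(P\Sigma P)^\dagger\mathcal X_t$. This is the influence function of the oracle least-squares estimator that knows the tangent space. For independent Gaussian noise, its covariance is the inverse Fisher information.

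**Theorem 3.1.** Under Assumptions 3.1–3.3, for any $n\ge t_0$,
$$\|\widehat{\mathcal T}^{(n)}-\mathcal T^\star\|_F^2=O_P(\sigma^2d/n).$$
If the data are i.i.d., $d\to\infty$ and $n/t_0\to\infty$, then $n\|\widehat{\mathcal T}^{(n)}-\mathcal T^\star\|_F^2/\mathbb E\|\Psi_1\|_F^2\to1$ in probability.

In the model of WSZ, $\mathbb E\|\Psi_1\|_F^2=\sigma^2d$.

## 4 Online Statistical Inference for Low-Rank Tensors

### 4.1 Constructing De-biased Estimators

With run indices taken modulo $m+1$, define
$$h_j=\frac1{m+1}\sum_{q=0}^m\big\langle\mathcal T(\vartheta_0^{j,q},\vartheta_1^{j,q+1},\dots,\vartheta_m^{j,q+m}),\mathcal H\big\rangle,\qquad\hat h^{(n)}=\frac1N\sum\nolimits'\bar b_jh_j.$$
The blocks in each term are independent given the past, so multiplying them creates no bias. Averaging over $q$ uses every block of every run once, so no first-order information is lost.

### 4.2 Asymptotic Normality of $\hat h^{(n)}$

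For $2\le i\le m$, let
$$\|\mathcal H\|_{(i)}=\max_{E\subseteq[m],\,|E|=m-i}\|\mathcal H\times_{k\in E}\mathbf U_k^{\star\top}\|_F,\qquad\chi=\frac{r\sigma^2}{\lambda^2b_0}\le\frac{\varepsilon^2}d.$$

**Theorem 4.1.** Under Assumptions 3.1–3.3, for any $\mathcal H\ne0$ and any $n\ge t_0$, there are deterministic $\tau_n,\rho_n\ge0$, not both zero, such that
$$\frac{\sqrt N(\hat h^{(n)}-h^\star)}{\sqrt{\tau_n^2+\rho_n^2}}\xrightarrow{d}\mathcal N(0,1).$$
They satisfy
$$\tau_n\asymp\sigma S_{\mathcal H},\qquad\rho_n^2\le C\sigma^2\,\frac{Kb_0}n\sum_{i=2}^m\chi^{i-1}\|\mathcal H\|_{(i)}^2.\tag{4}$$
For i.i.d. data, $\tau_n^2=(1+o(1))\,\mathbb E\langle\Psi_1,\mathcal H\rangle^2$.

Since $Kb_0\le n$ and $\chi=o(1/p)$, we have $\rho_n=o(\tau_n)$ whenever
$$S_{\mathcal H}\gtrsim\max_{2\le i\le m}p^{-(i-1)/2}\|\mathcal H\|_{(i)}.\tag{5}$$
For $m=3$, this is the alignment condition of WSZ. We therefore obtain the following.

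**Corollary 4.1.** Let the data be i.i.d., and suppose Assumptions 3.1–3.2, condition (5) and the setting of Remark 3.1 hold. Then
$$\sqrt n\,(\hat h^{(n)}-h^\star)\big/\big(\mathbb E\langle\Psi_1,\mathcal H\rangle^2\big)^{1/2}\xrightarrow{d}\mathcal N(0,1).$$
In the model of WSZ, this is (1).

**Remark 4.1 (Degenerate forms).** Let $\mathcal H$ select an entry whose first two indices correspond to zero rows of $\mathbf U_1^\star$ and $\mathbf U_2^\star$. Then $S_{\mathcal H}=0$ and (1) is undefined. Theorem 4.1 still gives a normal limit, at scale $o(\sigma/\sqrt{nd})$. With a known isotropic design one could obtain normality by omitting the low-rank projection in WSZ, but only at scale $\sigma/\sqrt n$.

The main difficulty in the proof is bias. An estimate based on $b$ observations leaves a Newton remainder of norm about $d\sigma^2/(b\lambda)$. Requiring this to be below $\sigma/\sqrt b$ leads to $b\lambda^2/\sigma^2\gg d^2$. However, only $d$ linear functionals of the remainder affect the next round. The lag in (2) makes these functionals independent of the newest noise, and Step 3 makes each of them centered in that noise. Their joint size is then only $\sqrt{dr}\,\sigma^2/(b\lambda)$. The older bias contracts geometrically.

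When $\lambda^2\gtrsim r\sigma^2$, condition (3) is optimal for (1) up to the factor $\log^2n$, by the next result.

**Proposition 4.1.** Let the design entries be i.i.d. $\mathcal N(0,1)$, and let the noise be independent $\mathcal N(0,\sigma^2)$. Let $\mathcal T^{(0)}$ have rank $\mathbf r$ and signal strength at least $2\sigma$. Suppose $n,d\to\infty$ with $n=O(d)$. Then there is a form $\mathcal H$ for which no estimator satisfies (1) uniformly over the rank-$\mathbf r$ tensors with $\|\mathcal T^\star-\mathcal T^{(0)}\|_F\le\sigma$ and $S_{\mathcal H}=\|\mathcal H\|_F$.

### 4.3 Online Parameter Inference of $\hat h^{(n)}$

We estimate both parts of the variance at once by
$$\widehat V^{(n)}=\sum\nolimits'\bar b_j^2(h_j-\hat h^{(n)})^2.$$
This needs three running sums per form. Forms can also be supplied after the data are discarded, if the outputs $\vartheta^{j,q}$ are kept. That takes $O(dJ\log^5n)$ numbers.

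**Theorem 4.2.** Under Assumptions 3.1–3.3,
$$\sup_{\mathcal H\ne0}\ \sup_{n\ge t_0}\ \sup_{x\in\mathbb R}\Big|\mathbb P\Big(N(\hat h^{(n)}-h^\star)\le x\sqrt{\widehat V^{(n)}}\Big)-\Phi(x)\Big|\to0.$$

Thus $\hat h^{(n)}\pm z_{\alpha/2}\sqrt{\widehat V^{(n)}}/N$ has limiting coverage exactly $1-\alpha$ for every nonzero form. A wider interval allows continuous monitoring.

**Theorem 4.3.** Fix $\alpha\in(0,1)$, and let $a>0$ solve $2[1-\Phi(a)+a\Phi'(a)]=\alpha$. Under Assumptions 3.1–3.3, uniformly in $\mathcal H\ne0$, with probability at least $1-\alpha-o(1)$,
$$|\hat h^{(n)}-h^\star|\le\frac1N\sqrt{\widehat V^{(n)}\Big(a^2+\log_+\frac{\widehat V^{(n)}}{\widehat V^{(t_0)}}\Big)}\qquad\text{for all }n\ge t_0.$$

## References

- Bach, F. and Moulines, E. (2013). Non-strongly-convex smooth stochastic approximation with convergence rate $O(1/n)$. *NeurIPS*.
- Chen, X., Lee, J. D., Tong, X. T. and Zhang, Y. (2020). Statistical inference for model parameters in stochastic gradient descent. *Ann. Statist.* 48.
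- Delyon, B. (2009). Exponential inequalities for sums of weakly dependent variables. *Electron. J. Probab.* 14.
- Guo, W., Kong, L., Jiang, B. and Dai, H. (2026). Renewable sparse tensor-on-tensor regression with modewise subspace correction. arXiv:2612.39497.
- Ke, B., Song, Z., Zhao, W. and Wang, L. (2026). Efficient inference for low-rank regression via covariance-weighted projection. *Statist. Sinica*, doi:10.5705/ss.202026.0222.
- Kim, I. and Ramdas, A. (2024). Dimension-agnostic inference using cross U-statistics. *Bernoulli* 30.
- Koltchinskii, V. and Li, M. (2023). Functional estimation in high-dimensional and infinite-dimensional models. Preprint.
- Li, J., Cai, J.-F., Chen, Y. and Xia, D. (2023). Online tensor learning: computational and statistical trade-offs, adaptivity and optimal regret. arXiv:2306.03372.
- Luo, Y. and Zhang, A. R. (2023). Low-rank tensor estimation via Riemannian Gauss-Newton: statistical optimality and second-order convergence. *JMLR* 24.
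- Ma, W. and Xia, D. (2024). Statistical inference in tensor completion: optimal uncertainty quantification and statistical-to-computational gaps. arXiv:2410.11225.
- Newey, W. K. and Robins, J. (2018). Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.
- Peng, L., Wang, Y., Liu, X. and Lian, H. (2026). Online inference of generalized high-dimensional trace regression with streaming data. arXiv:2612.04897.
- Polyak, B. T. and Juditsky, A. B. (1992). Acceleration of stochastic approximation by averaging. *SIAM J. Control Optim.* 30.
- Robbins, H. and Siegmund, D. (1970). Boundary crossing probabilities for the Wiener process and sample sums. *Ann. Math. Statist.* 41.
- Waudby-Smith, I., Arbour, D., Sinha, R., Kennedy, E. H. and Ramdas, A. (2024). Time-uniform central limit theory and asymptotic confidence sequences. *Ann. Statist.* 52.
- Wen, X., Sun, W. W. and Zhang, Y. (2023). Online tensor inference. arXiv:2312.17111.
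- Xu, K., Chen, E. and Han, Y. (2025). Statistical inference for low-rank tensor models. arXiv:2501.16223.
- Zaremba, W., Gretton, A. and Blaschko, M. (2013). B-test: a non-parametric, low variance kernel two-sample test. *NeurIPS*.
- Zhang, A. R., Luo, Y., Raskutti, G. and Yuan, M. (2020). ISLET: fast and optimal low-rank tensor regression via importance sketching. *SIAM J. Math. Data Sci.* 2.

# Supplementary Material

Section A fixes notation, and Section B states four lemmas. Sections C–G prove the main results. Section H proves the lemmas.

## A Notations

The symbol $\|\cdot\|$ denotes the Euclidean norm on $\Theta$ and the operator norm of a linear map. For a multilinear form $A$, $\|A\|_F$ is the Euclidean norm of its coefficients in orthonormal bases. For a random vector $Z$ and $s\in\{2,4\}$, put
$$|Z|_s=\sup_{\|z\|=1}\|\langle z,Z\rangle\|_{L^s}.$$
On $\Theta$ we have $\mathbb E\|Z\|^2\le d|Z|_2^2$.

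Let $\mathcal F_j$ be generated by the first $j$ rounds, and let $\mathbb E_j$ integrate over all later observations. Write $\ell_j$ for the stage of round $j$, and put $\gamma_j=\kappa_j+n_\star/b_j$. Assumption 3.3 forces $b_0,J\to\infty$ and $d\log b_0/b_0\le\varepsilon^2$. Hence $\max_j\gamma_j\to0$, and
$$\sum_{j\ge1}\frac{n_\star}{b_j}\le C\varepsilon^2,\qquad\frac{n_\star}{b_j}=\frac{2^{1-\ell_j}\varepsilon^2}J,\quad\gamma_j\le C\varepsilon^{2/3}2^{-\ell_j/4}\quad(j>2J).\tag{6}$$

For nonempty $S\subseteq\{0,\dots,m\}$, let $\mathcal T_S(\theta)[v]$ be the product defining $\mathcal T(\theta)$ with each factor $k\in S$ replaced by its increment. The increment is $v_0$ for $k=0$ and $v_k\Lambda_k^{-1}$ otherwise. Then
$$\mathcal T(\theta+v)=\mathcal T(\theta)+\sum_{S\ne\emptyset}\mathcal T_S(\theta)[v].\tag{7}$$

## B Some Lemmas

**Lemma B.1 (Geometry).**

(a) $L(0)$ is an isometry. On the ball $\|\theta\|\le\lambda$, the map $L$ is $(C/\lambda)$-Lipschitz and
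$$\|\mathcal T_S(\theta)[v]\|_F\le C\lambda^{1-|S|}\prod_{k\in S}\|v_k\|_F.$$

(b) There is $\theta^\star$ with $\mathcal T(\theta^\star)=\mathcal T^\star$ and $\|\theta^\star\|\le2\|\mathcal T^{(0)}-\mathcal T^\star\|_F$.

(c) Let $A_S(v_k:k\in S)=\langle\mathcal H,\mathcal T_S(\theta^\star)[v]\rangle$. If $\mathcal H\ne0$, some $A_S$ is nonzero. For $|S|\ge2$,
$$\|A_S\|_F\le C(\sqrt r/\lambda)^{|S|-1}\|\mathcal H\times_{k\in[m]\setminus S}\mathbf U_k^{\star\top}\|_F.$$

Put $L_\star=L(\theta^\star)$ and $\mathbb B=\{\theta:\|\theta-\theta^\star\|\le2c_0\lambda\}$. Then $0\in\mathbb B$, and $\|L(\theta)-L(0)\|\le Cc_0$ on $\mathbb B$. Here and below, a constant multiplying $c_0$ does not depend on $c_0$. In particular $L_\star$ is nearly an isometry onto the tangent space, so $\|L_\star^\top\mathcal H\|\asymp S_{\mathcal H}$.

Differentiating $\mathcal T(\theta^\star+se)$ at $s=1$ and using (7) gives the Newton remainder
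$$\mathcal R(e):=L(\theta^\star+e)e+\mathcal T^\star-\mathcal T(\theta^\star+e)=\sum_{|S|\ge2}(|S|-1)\,\mathcal T_S(\theta^\star)[e].\tag{8}$$
By part (a), for $\|e\|,\|e'\|\le\lambda$,
$$\|\mathcal R(e)-\mathcal R(e')\|_F\le C\lambda^{-1}(\|e\|+\|e'\|)\|e-e'\|.\tag{9}$$

**Lemma B.2 (Multilinear forms).** For independent $Z_1,\dots,Z_i$, a multilinear form $A$ and $s\in\{2,4\}$,
$$\|A(Z_1,\dots,Z_i)\|_{L^s}\le\|A\|_F\prod_k|Z_k|_s.$$
If $\mathbb EZ_kZ_k^\top\succeq wI$ for every $k$, then $\mathbb EA(Z_1,\dots,Z_i)^2\ge w^i\|A\|_F^2$.

**Lemma B.3 (One run).** Consider a run with $b=b_j$ and $\kappa=\kappa_j$. Fix $\theta^{j-1}=\theta^\star+e$ and $\theta^{j-2}=\theta^\star+e^-$ in $\mathbb B$. Write the output as $\theta^\star+\beta+\nu$, with $\beta$ nonrandom and $\mathbb E\nu=0$.

(a) The bias satisfies
$$\|\beta\|\le\frac{\|e\|}b+\frac Cb\sum_{t=1}^b\|L(\theta^{j-2})^\top\Sigma_t\mathcal R(e)\|.$$

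(b) There is a centered function $Z$ of the run's data, not depending on $e$ or $e^-$, with $|Z|_4\le C\sigma/\sqrt b$, $\operatorname{Cov}(Z)\succeq(c\sigma^2/b)I$ and
$$|\nu-Z|_2\le\frac{C\sigma}{\sqrt b}\Big(\sqrt\kappa+\frac{\|e\|}\sigma+\frac{\|e\|+\|e^-\|}\lambda\Big).$$
In particular, $|\nu|_2\le C(\sigma+\|e\|)/\sqrt b$.

(c) For i.i.d. data, $|L_\star Z-b^{-1}\sum_t\Psi_t|_2\le C\sigma\sqrt{\kappa/b}$.

Write $\beta^{j,q},\nu^{j,q},Z^{j,q}$ for these objects in run $q$ of round $j$, given $\mathcal F_{j-1}$. The vectors $Z^{j,q}$ are mutually independent. Put $B_j=\sum_q\|\beta^{j,q}\|$.

**Lemma B.4 (The whole path).** For $j>2J$ there are events $\Omega_j$ and variables $\delta_j\ge0$, both $\mathcal F_{j-1}$-measurable, such that $\mathbb P(\bigcap_j\Omega_j)\ge1-C\varepsilon^2$ and
$$\mathbb E[B_j^2\mathbf 1_{\Omega_j}]\le C\sigma^2n_\star/b_j^2,\qquad\mathbb E[\delta_j^2\mathbf 1_{\Omega_j}]\le C\gamma_j.$$
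On $\Omega_j$ we have $B_j\le\sigma/\sqrt{b_j}$ and $\delta_j\le C$. Also on $\Omega_j$, conditionally on $\mathcal F_{j-1}$ and for every $q$,
$$B_j+|\nu^{j,q}-Z^{j,q}|_2\le\delta_j\sigma/\sqrt{b_j}.$$

## C Proof of Theorem 3.1

Let $\bar Z=N^{-1}\sum'b_j\sum_qZ^{j,q}$, so that $\mathbb E\|\bar Z\|^2\le C\sigma^2d/N$. On $\bigcap_j\Omega_j$,
$$\bar\theta-\theta^\star-\bar Z=\frac1N\sum\nolimits'b_j\mathbf 1_{\Omega_j}\sum_q(\nu^{j,q}-Z^{j,q})+\frac1N\sum\nolimits'b_j\mathbf 1_{\Omega_j}\sum_q\beta^{j,q}.$$
The first term is a sum of martingale differences. By Lemma B.4, its second moment is at most $C\sigma^2d\max_j\gamma_j/N$.

The second term has $L^2$ norm at most $C\sigma\sqrt{n_\star}K/N$. This is at most $C\varepsilon\sigma/\sqrt N$, because $K\le CJ\ell_K^5$ and $N\ge c2^{\ell_K}Jb_0$.

Since $\sigma\sqrt{d/N}=o(\lambda)$, equation (7) and Lemma B.1(a) give
$$\|\widehat{\mathcal T}^{(n)}-\mathcal T^\star-L_\star\bar Z\|_F=o_P(\sigma\sqrt{d/N}).$$
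This proves the first claim.

For i.i.d. data, Lemma B.3(c) replaces $L_\star\bar Z$ by the mean of $N$ copies of $\Psi_1$, with an error of the same order. The vector $\Psi_1$ lies in the $d$-dimensional tangent space, where its covariance has eigenvalues of order $\sigma^2$. Also $\mathbb E\|\Psi_1\|_F^4\le C\sigma^4d^2$. Hence $\|\sum\Psi_t\|_F^2$ has mean $N\mathbb E\|\Psi_1\|_F^2\asymp N\sigma^2d$ and variance at most $C\sigma^4(Nd^2+N^2d)$. Chebyshev's inequality finishes the proof. ∎

## D Proof of Theorem 4.1

### Step 1: decomposing $h_j-h^\star$

We keep all orders of the expansion (7). Define
$$G_j=\frac1{m+1}\sum_q\sum_{S\ne\emptyset}A_S(Z_k^{j,q+k}:k\in S),\qquad\omega_j=\sum_{S\ne\emptyset}\|A_S\|_F^2(\sigma^2/b_j)^{|S|}.$$
The $G_j$ are independent and centered, and $\omega_j>0$ by Lemma B.1(c). We claim that
$$\mathbb EG_j^2\asymp\omega_j,\qquad\mathbb EG_j^4\le C\omega_j^2.\tag{10}$$

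The upper bounds follow from Lemmas B.2 and B.3(b). For the lower bound, group the pairs $(S,q)$ by the set $S+q$ of runs they use. Different groups are uncorrelated, since the $Z^{j,i}$ are independent and centered. Within a group, the term with shift $q$ reads block $i-q$ of $Z^{j,i}$. Different terms therefore have disjoint coefficient supports, and their squared norms add. Lemma B.2 applied to each group proves (10).

Let $R_j=(h_j-h^\star-G_j)\mathbf 1_{\Omega_j}$. By (7), $h_j-h^\star$ is $G_j$ with each $Z^{j,q}$ replaced by $\beta^{j,q}+\nu^{j,q}$. Make this replacement one argument at a time. The arguments of each form come from different runs, so Lemmas B.2 and B.4 give $\mathbb E_{j-1}R_j^2\le C\delta_j^2\omega_j\mathbf 1_{\Omega_j}$.

By the same independence, the conditional mean of each form is its value at the biases. Since $B_j\le\sigma/\sqrt{b_j}$ on $\Omega_j$,
$$|\mathbb E_{j-1}R_j|\le\mathbf 1_{\Omega_j}\sum_S\|A_S\|_FB_j^{|S|}\le C\mathbf 1_{\Omega_j}\sqrt{\omega_jb_j}\,B_j/\sigma.$$
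Consequently,
$$\mathbb ER_j^2\le C\gamma_j\omega_j,\qquad\mathbb E|\mathbb E_{j-1}R_j|\le C\sqrt{\omega_jn_\star/b_j}.\tag{11}$$
Both errors are measured against the full variance $\omega_j$. This is why alignment is unnecessary.

### Step 2: controlling the remainder at all times

For $K\ge3J$, put
$$D_j=\bar b_jG_j,\qquad s_j^2=\mathbb ED_j^2,\qquad Y_K=\sum\nolimits'D_j,\qquad V_K=\sum\nolimits's_j^2,\qquad w_K=2+\log(V_K/V_{3J}).$$
For $2J<j<3J$, set $V_j=V_{3J}$ and $w_j=2$. The sequences $V_j/w_j^2$ and $V_j/w_j$ are nondecreasing.

By (10), the $s_j^2$ are comparable within a stage and between adjacent stages, and $s_j^2\le C2^{\ell_j}s_{3J}^2$. The sum $V_j$ contains all of stage $\max(\ell_j-1,1)$. Therefore
$$\pi_j:=s_j^2/V_j\le C/(J\ell_j^4),\qquad w_j\le C\ell_j.\tag{12}$$

For martingale differences $\zeta_j$ and deterministic nondecreasing $a_j>0$, Abel summation and Doob's inequality give the Hájek–Rényi bound
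$$\mathbb E\sup_K\Big(a_K^{-1}\sum_{j\le K}\zeta_j\Big)^2\le16\sum_j\mathbb E\zeta_j^2/a_j^2.\tag{13}$$
Take $\zeta_j=\bar b_j(R_j-\mathbb E_{j-1}R_j)$ and $a_j=\sqrt{V_j}/w_j$. By (6), (11) and (12), the right side is at most $C\sum_j\ell_j^2\pi_j\gamma_j\le C\varepsilon^{2/3}$. The conditional means satisfy
$$\sum_j\frac{\bar b_j\,\mathbb E|\mathbb E_{j-1}R_j|}{a_j}\le C\sum_j\ell_j\sqrt{\pi_jn_\star/b_j}\le C\varepsilon\sum_\ell\ell^32^{-\ell/2}\le C\varepsilon.$$
On $\bigcap_j\Omega_j$ we have $N(\hat h^{(n)}-h^\star)=Y_K+\sum'\bar b_jR_j$. Hence
$$\sup_{n\ge t_0}\frac{w_K\,|N(\hat h^{(n)}-h^\star)-Y_K|}{\sqrt{V_K}}=o_P(1).\tag{14}$$

### Step 3: the distribution of the leading term

By (10) and (12), $\sum'\mathbb ED_j^4/V_K^2\le C/J\to0$. Lyapunov's theorem gives $Y_K/\sqrt{V_K}\to\mathcal N(0,1)$. By (14),
$$N(\hat h^{(n)}-h^\star)/\sqrt{V_K}\xrightarrow{d}\mathcal N(0,1).\tag{15}$$

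Write $V_K/N=\tau_n^2+\rho_n^2$, separating the uncorrelated terms with $|S|=1$ and $|S|\ge2$. The part of $D_j$ with $|S|=1$ is $b_j\sum_q\langle P\mathcal H,L_\star Z^{j,q}\rangle$. Lemma B.3(b) and (c) give both claims about $\tau_n$.

For $|S|\ge2$, Lemma B.1(c) and $b_j\ge b_0$ give
$$b_j^2\|A_S\|_F^2(\sigma^2/b_j)^{|S|}\le C\sigma^2b_0\,\chi^{|S|-1}\|\mathcal H\|^2_{(\min(|S|,m))}.$$
Summing over $S$ and $j$, and using $\chi\le1$ and $N\asymp n$, proves (4). ∎

## E Proof of Theorem 4.2

We show that
$$\sup_{n\ge t_0}w_K\,\big|\widehat V^{(n)}/V_K-1\big|=o_P(1).\tag{16}$$
Equations (10)–(13) and the monotonicity noted in Step 2 give
$$\mathbb E\sup_K\Big(\frac{w_K}{V_K}\sum\nolimits'(D_j^2-s_j^2)\Big)^2\le C\sum_j\ell_j^2\pi_j^2\le\frac CJ,\tag{17}$$
$$\mathbb E\sup_K\frac{w_K^2}{V_K}\sum\nolimits'\bar b_j^2R_j^2\le C\sum_j\ell_j^2\pi_j\gamma_j\le C\varepsilon^{2/3},\tag{18}$$
$$\mathbb E\sup_K\frac{Y_K^2}{J\ell_K^2V_K}\le C\sum_j\frac{\pi_j}{J\ell_j^2}\le\frac CJ.\tag{19}$$
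Also $\sum'\bar b_j^2\le N\bar b_K\le CN^2/(J\ell_K^4)$. On $\bigcap_j\Omega_j$, the triangle inequality yields
$$\Big|\sqrt{\widehat V^{(n)}}-\sqrt{\sum\nolimits'D_j^2}\Big|\le\sqrt{\sum\nolimits'\bar b_j^2R_j^2}+\frac{CN|\hat h^{(n)}-h^\star|}{\sqrt J\,\ell_K^2}.$$
After multiplication by $w_K/\sqrt{V_K}$, the right side is $o_P(1)$ uniformly in $n$, by (12), (14), (18) and (19). Together with (17), this proves (16).

Statements (15) and (16) hold along every sequence of nonzero forms and every sequence of times $n\ge t_0$. Slutsky's theorem and the continuity of $\Phi$ give the stated uniform convergence. ∎

## F Proof of Theorem 4.3

Put $Q_K=\frac13\sum'(D_j^2+2s_j^2)$. Delyon's inequality states that $e^{x-x^2/6}\le1+x+x^2/3$ for all real $x$. It implies that $\exp(zY_K-z^2Q_K/2)$ is a supermartingale for each $z\in\mathbb R$. Integrating over $z$ shows that, conditionally on $\mathcal F_{3J}$,
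$$\sqrt{Q_{3J}/Q_K}\,\exp\big(Y_K^2/(2Q_K)\big),\qquad K\ge3J,$$
is a nonnegative supermartingale.

Fix $0<a'<a$. Ville's inequality gives
$$\mathbb P\Big(\exists K\ge3J:\frac{Y_K^2}{Q_K}\ge a'^2+\log\frac{Q_K}{Q_{3J}}\Big)\le\mathbb E\min\big\{1,e^{(Y_{3J}^2/Q_{3J}-a'^2)/2}\big\}.$$
By Step 3 of Section D and (17), $Y_{3J}/\sqrt{Q_{3J}}\to\mathcal N(0,1)$. The right side therefore tends to $2[1-\Phi(a')+a'\Phi'(a')]$.

Outside this crossing event, (14) and (17) give, uniformly in $n\ge t_0$,
$$N^2(\hat h^{(n)}-h^\star)^2/V_K\le a'^2+\log(V_K/V_{3J})+o_P(1).$$
The weight $w_K$ in those bounds absorbs the unbounded logarithm. In the same way, (16) gives, uniformly in $n\ge t_0$,
$$\frac{\widehat V^{(n)}}{V_K}\Big(a^2+\log_+\frac{\widehat V^{(n)}}{\widehat V^{(t_0)}}\Big)\ge a^2+\log(V_K/V_{3J})-o_P(1).$$
Compare the two displays and let $a'\uparrow a$. ∎

## G Proof of Proposition 4.1

Let $\mathbb V$ be the largest of the spaces $L(0)\Theta_k$, $0\le k\le m$, and write $\dim\mathbb V=D+1\ge d/(m+1)$. The points of $\mathcal T^{(0)}+\mathbb V$ within distance $\sigma$ of $\mathcal T^{(0)}$ have rank $\mathbf r$, and their tangent spaces contain $\mathbb V$. Take a unit tensor $\mathcal H\in\mathbb V$, so that $S_{\mathcal H}=1$ at these points.

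For $i=0,1$, consider the prior
$$\mathcal T^\star=\mathcal T^{(0)}+i\sigma\mathcal H/\sqrt n+\mathcal W,\qquad\mathcal W\sim\mathcal N\big(0,\sigma^2I/(4D)\big)\text{ on }\mathbb V\cap\mathcal H^\perp.$$
Both priors give the stated class probability tending to one. If (1) held uniformly, then $\sqrt n(\hat h-\langle\mathcal T^{(0)},\mathcal H\rangle)/\sigma$ would converge to $\mathcal N(i,1)$ under mixture $i$. By data processing and lower semicontinuity, the Kullback–Leibler divergence between the mixtures would have limit inferior at least $1/2$.

Given the design, both mixtures are Gaussian with covariance $\sigma^2(I+\mathbf W)$. Here $\mathbf W=\mathbf Z\mathbf Z^\top/(4D)$, and $\mathbf Z$ is an $n\times D$ standard Gaussian matrix. Their means differ by $\sigma/\sqrt n$ times a standard Gaussian vector independent of $\mathbf Z$. So the divergence equals $\frac12\mathbb E(1+w)^{-1}$, where $w$ is a uniformly chosen eigenvalue of $\mathbf W$.

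We have $\mathbb Ew=1/4$ and $\mathbb Ew^2=(n+D+1)/(16D)=O(1)$. By Cauchy–Schwarz,
$$\mathbb E\frac w{1+w}\ge\frac{(\mathbb Ew)^2}{\mathbb E(w+w^2)},$$
which is bounded away from zero. The divergence is therefore bounded above by a constant smaller than $1/2$, a contradiction. ∎

## H Proof of Technical Lemmas

### H.1 Proof of Lemma B.1

(a) Weyl's inequality gives $\|\Lambda_k^{-1}\|\le2/\lambda$. The matrix $\Lambda_k^{-1}\mathcal M_k(\mathcal G)$ has orthonormal rows, and the $m+1$ summands of $L(0)v$ are orthogonal. Hence $L(0)$ is an isometry. For $\|\theta\|\le\lambda$,
$$\|\mathbf U_k+\theta_k\Lambda_k^{-1}\|\le3,\qquad\|\Lambda_k^{-1}\mathcal M_k(\mathcal G+\theta_0)\|\le3.\tag{20}$$
If $0\in S$, bound $v_0$ in Frobenius norm and all other factors in operator norm. If $0\notin S$, choose $k\in S$ and start instead from $\|(\mathcal G+\theta_0)\times_kv_k\Lambda_k^{-1}\|_F\le3\|v_k\|_F$. This proves the bound on $\mathcal T_S$. The case $|S|=2$ bounds the second derivative of $\mathcal T$ and gives the Lipschitz claim.

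(b) Let $\Delta=\mathcal T^\star-\mathcal T^{(0)}$ and $P_k^\perp=I-\mathbf U_k\mathbf U_k^\top$. Since $P_k^\perp\mathcal M_k(\mathcal T^\star)=P_k^\perp\mathcal M_k(\Delta)$, we have $\|P_k^\perp\mathbf U_k^\star\|\le c_0$. Thus $\mathbf F_k=\mathbf U_k^\star(\mathbf U_k^\top\mathbf U_k^\star)^{-1}$ exists, and $\mathbf F_k\mathbf U_k^\top$ fixes the columns of $\mathbf U_k^\star$. Set
$$\theta_0^\star=\Delta\times_{k\in[m]}\mathbf U_k^\top,\qquad\theta_k^\star=(\mathbf F_k-\mathbf U_k)\Lambda_k.$$
Then $\theta^\star\in\Theta$ and $\mathcal T(\theta^\star)=\mathcal T^\star$. Moreover,
$$\mathcal M_k\big(\Delta\times_kP_k^\perp\times_{l\ne k}\mathbf U_l^\top\big)=\theta_k^\star\,\Lambda_k^{-1}\mathcal M_k(\mathcal G+\theta_0^\star).$$
The matrix multiplying $\theta_k^\star$ has smallest singular value at least $1-2c_0\ge1/2$. The left sides and $\theta_0^\star$ are the coordinates of mutually orthogonal projections of $\Delta$. Hence $\|\theta^\star\|\le2\|\Delta\|_F$.

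(c) Put $\mathcal H'=\mathcal H\times_{k\in[m]\setminus S}\mathbf F_k^\top$. By (20), $\|\mathcal H'\|_F\le3^m\|\mathcal H\times_{k\in[m]\setminus S}\mathbf U_k^{\star\top}\|_F$. Extend $A_S$ from $\Theta_k$ to all $p_k\times r_k$ matrices, which can only increase its norm.

If $0\in S$, the coefficient array is the outer product of $\mathcal H'$ and the matrices $\Lambda_k^{-1}$, $k\in S\setminus\{0\}$. Each of these matrices has Frobenius norm at most $2\sqrt r/\lambda$.

If $0\notin S$, the array is a contraction of $\mathcal H'$ with $(\mathcal G+\theta_0^\star)\times_{k\in S}\Lambda_k^{-1}$. By (20), the latter has Frobenius norm at most $3\sqrt r(2/\lambda)^{|S|-1}$. Both cases give the stated bound.

Finally, the tensors $\mathcal T_S(\theta^\star)[v]$ with $0\in S$ include every product $x_1\otimes\dots\otimes x_m$ with $x_k\perp\mathbf U_k$ for $k\in S$ and $x_k\in\operatorname{span}\mathbf F_k$ for $k\notin S$. In each mode these two spaces are complementary. As $S$ varies, the products span the whole tensor space. So the $A_S$ all vanish only if $\mathcal H=0$. ∎

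### H.2 Proof of Lemma B.2

Let $A_l$ be $A$ with its first argument set to the $l$-th basis vector. Condition on $Z_2,\dots,Z_i$ and then apply Minkowski's inequality:
$$\|A(Z_1,\dots,Z_i)\|_{L^s}^2\le|Z_1|_s^2\,\Big\|\sum_lA_l(Z_2,\dots,Z_i)^2\Big\|_{L^{s/2}}\le|Z_1|_s^2\sum_l\|A_l(Z_2,\dots,Z_i)\|_{L^s}^2.$$
Likewise, $\mathbb EA(Z_1,\dots,Z_i)^2\ge w\sum_l\mathbb EA_l(Z_2,\dots,Z_i)^2$. Induction on $i$ proves both claims. ∎

### H.3 Proof of Lemma B.3

Write $L=L(\theta^{j-1})$, $\tilde L=L(\theta^{j-2})$, $M_t=\tilde L^\top\Sigma_tL$ and $x_t=e+v_t$. By (8), the update (2) is
$$x_t=(I-\eta M_t)x_{t-1}+\eta\tilde L^\top\Sigma_t\mathcal R(e)+\eta g_t,\tag{21}$$
with martingale differences
$$g_t=\xi_t\tilde L^\top\mathcal X_t+g_t',\qquad g_t'=\tilde L^\top(\mathcal X_t\otimes\mathcal X_t-\Sigma_t)(\mathcal R(e)-Lx_{t-1}).$$
The matrix $M_t$ is within $Cc_0$ of $L(0)^\top\Sigma_tL(0)$, whose spectrum lies in $[\mu^{-1},\mu]$. For small $c_0$ and $\varepsilon$, it follows that $\|I-\eta M_t\|\le1-c\eta$.

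Define $\Pi_{t,t}=I$ and
$$\Pi_{i,t}=(I-\eta M_i)\cdots(I-\eta M_{t+1}),\qquad W_t=\eta\sum_{i=\max(t,u+1)}^b\Pi_{i,t},\qquad\bar\Pi=\frac1{b-u}\sum_{i=u+1}^b\Pi_{i,0}.$$
Then $\|W_t\|\le C$. Also $u\le2\kappa b\le b/2$ and $\eta u\ge(\log b)/\kappa$, so $\|\bar\Pi\|\le1/b$. Solving (21) and averaging gives
$$\beta=\bar\Pi e+\frac1{b-u}\sum_tW_t\tilde L^\top\Sigma_t\mathcal R(e),\qquad\nu=\frac1{b-u}\sum_tW_tg_t.$$
This proves (a).

For (b), equations (9) and (21) give $\|\mathcal R(e)\|_F+\|\mathbb Ex_t\|\le C\|e\|$. Put $f_t=\mathbb E\|x_t-\mathbb Ex_t\|^2$. The fourth-moment bound on the design gives $|g_t'|_2^2\le C(\|e\|^2+f_{t-1})$. Therefore $f_0=0$ and
$$f_t\le(1-c\eta)f_{t-1}+C\eta^2d(\sigma^2+\|e\|^2+f_{t-1}).$$
Since $\eta d=\kappa$ is small, $f_t\le C\kappa(\sigma^2+\|e\|^2)$. Hence $|g_t'|_2\le C(\|e\|+\sigma\sqrt\kappa)$.

Define $M_t^\star,\Pi_{i,t}^\star,W_t^\star,\bar\Pi^\star$ by replacing both $L$ and $\tilde L$ with $L_\star$. Set
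$$Z=\frac1{b-u}\sum_t\xi_tW_t^\star L_\star^\top\mathcal X_t.$$
Its terms are independent and centered, so $|Z|_4\le C\sigma/\sqrt b$. Telescoping the matrix products and using Lemma B.1(a),
$$\|W_t-W_t^\star\|\le\eta^2\sum_{i\ge1}i(1-c\eta)^{i-1}\max_s\|M_s-M_s^\star\|\le C(\|e\|+\|e^-\|)/\lambda.$$
The same bound holds for $\|\tilde L-L_\star\|$. Now $(b-u)(\nu-Z)$ is the sum of the martingale differences
$$W_tg_t'+\xi_t(W_t\tilde L^\top-W_t^\star L_\star^\top)\mathcal X_t,$$
and the bound on $|\nu-Z|_2$ follows.

For the covariance, average the telescoping identity $\eta\sum_{t=1}^i\Pi_{i,t}^\star M_t^\star=I-\Pi_{i,0}^\star$ over $u<i\le b$. This gives $(b-u)^{-1}\sum_tW_t^\star M_t^\star=I-\bar\Pi^\star$. For a unit vector $z$, Cauchy–Schwarz then yields $\sum_t\|W_t^{\star\top}z\|^2\ge cb$. The lower bounds in Assumption 3.1 give $\mathbb E\langle z,Z\rangle^2\ge c\sigma^2/b$.

For (c), $M_t^\star=M$ is constant and
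$$W_t^\star=M^{-1}\big[(I-\eta M)^{(u+1-t)_+}-(I-\eta M)^{b+1-t}\big].$$
Thus $\sum_t\|\frac b{b-u}W_t^\star-M^{-1}\|^2\le C(u+\eta^{-1})\le C\kappa b$. Since $L_\star M^{-1}L_\star^\top=(P\Sigma P)^\dagger$, the claim follows. ∎

### H.4 Proof of Lemma B.4

Write $e_j=\theta^j-\theta^\star=\beta^j+\nu^j$, where block $k$ of each term comes from run $k$. Then $\|\beta^j\|\le B_j$. Given $\mathcal F_{j-1}$, the blocks of $\nu^j$ are independent and centered. We use $b_j\le b_{j+1}\le2b_j$ and $b_j\le2^{(j-2J)_+}b_0$ throughout.

**Step 1: staying in $\mathbb B$.** Let $\mathcal E_j=\{\theta^i\in\mathbb B\text{ for all }i\le j\}$. On $\mathcal E_{j-1}$, Lemma B.3 and (9) give
$$B_j\le C(b_j^{-1}+c_0)\|e_{j-1}\|\le\tfrac14\|e_{j-1}\|,\qquad\mathbb E_{j-1}\|\nu^j\|^2\le Cd(\sigma^2+\|e_{j-1}\|^2)/b_j.\tag{22}$$
Leaving $\mathbb B$ requires $\|\nu^j\|\ge c_0\lambda$. So $\mathbb P(\mathcal E_{j-1}\setminus\mathcal E_j)\le Cn_\star/b_j$ by Markov's inequality.

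On $\mathcal E_{j-1}$, (22) also gives $\mathbb E_{j-1}\|e_j\|^2\le\frac14\|e_{j-1}\|^2+Cd\sigma^2/b_j$. Iterate this bound and use Lemma B.1(b) and Assumption 3.3. For $j\ge J$,
$$\mathbb E[\|e_j\|^2\mathbf 1_{\mathcal E_{j-1}}]\le4^{-j}\|\theta^\star\|^2+Cd\sigma^2/b_j\le Cd\sigma^2/b_j.\tag{23}$$
Let $\mathcal E_j'=\mathcal E_j\cap\{\|e_i\|\le\sigma\text{ for }J\le i\le j\}$. By (6), (23) and a union bound, $\mathbb P(\bigcap_j\mathcal E_j')\ge1-C\varepsilon^2$.

**Step 2: contraction of the bias.** Let $j>J$. On $\mathcal E_j'$, inequality (9) gives $\|\mathcal R(e_j)-\mathcal R(\nu^j)\|_F\le Cc_0B_j$. Apply Lemma B.3(a) to round $j+1$. For small $c_0$, on $\mathcal E_j'$,
$$B_{j+1}\le\frac{B_j}4+\frac{C\sigma}{b_j}+\frac C{b_{j+1}}\sum_{t\in\text{round }j+1}\|L(\theta^{j-1})^\top\Sigma_t\mathcal R(\nu^j)\|.\tag{24}$$

Because of the lag, $L(\theta^{j-1})$ is $\mathcal F_{j-1}$-measurable. Each of the $d$ coordinates of $L(\theta^{j-1})^\top\Sigma_t\mathcal R(\nu^j)$ is therefore $\langle\mathcal A,\mathcal R(\nu^j)\rangle$ for an $\mathcal F_{j-1}$-measurable tensor $\mathcal A$. On $\mathcal E_{j-1}'$ we have $\|\mathcal A\|_F\le C$, and the independent blocks of $\nu^j$ satisfy $|\nu_k^j|_2\le C\sigma/\sqrt{b_j}$ conditionally. Equation (8) and Lemmas B.1(c) and B.2 give, on $\mathcal E_{j-1}'$,
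$$\mathbb E_{j-1}\|L(\theta^{j-1})^\top\Sigma_t\mathcal R(\nu^j)\|^2\le Cd\sum_{i=2}^{m+1}\Big(\frac r{\lambda^2}\Big)^{i-1}\Big(\frac{\sigma^2}{b_j}\Big)^i\le\frac{C\sigma^2n_\star}{b_j^2}.\tag{25}$$

Put $\phi_j=\|B_j\mathbf 1_{\mathcal E_{j-1}'}\|_{L^2}$. Minkowski's inequality, (24) and (25) give
$$\phi_{j+1}\le\phi_j/4+C\sigma\sqrt{n_\star}/b_j.$$
Also $\phi_{J+1}\le\sigma$ by (22). Since $2^J\ge b_0$, for $j>2J$ we obtain
$$\phi_j\le4^{J+1-j}\sigma+C\sigma\sqrt{n_\star}/b_j\le C\sigma\sqrt{n_\star}/b_j.\tag{26}$$

**Step 3: conclusion.** Take $\Omega_j=\mathcal E_{j-1}'\cap\{B_j\le\sigma/\sqrt{b_j}\}$ and
$$\delta_j=C\Big(\sqrt{\kappa_j}+\frac{\|e_{j-1}\|}\sigma+\frac{\|e_{j-1}\|+\|e_{j-2}\|}\lambda\Big)+\frac{\sqrt{b_j}\,B_j}\sigma.$$
The probability bound follows from Step 1, (26), Markov's inequality and (6). The two moment bounds follow from (23) and (26). The remaining claims follow from the definition of $\Omega_j$ and Lemma B.3(b). ∎
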